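\documentclass[11pt,a4paper,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{enumerate}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\def\R{{\mathbb R}}
\def\Y{\mathcal{Y}}
\def\D{\mathcal{D}}
\def\Nn{\mathcal{N}}
\def\md{\boldsymbol{\tau}}
\def\xx{\mathsf{x}}
\newcommand{\conc}[1]{\underset{#1}{\frown}}
\newcommand{\av}[2]{\langle #1,\,#2\rangle}

\newtheorem{thm}{Theorem}[section]
\newtheorem{defin}[thm]{Definition}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{as}[thm]{Assumption}
\newtheorem{claim}{Claim}

\begin{document}
\title{Time-Delay Systems with Mixed Delays and Inputs:\\
Relaxed Initial Conditions and Criteria for Bounded Reachability Sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Forward completeness for essentially bounded initial conditions is known to imply bounded reachability sets (BRS) for time-invariant systems with discrete delays, and for mixed-delay systems without inputs that satisfy two weak-* continuity conditions. This paper treats locally Lipschitz, time-varying systems with inputs, in which constant discrete delays and integral terms may both be nonlinear. For these systems, BRS is shown to be equivalent to forward completeness for measure-valued (relaxed) data. The known mixed-delay theorem is recovered as a special case. Ordinary forward completeness is then shown to suffice if the integrands have finite rank and satisfy a condition on their extrema, which covers every linear distributed delay with a piecewise exponential-polynomial kernel. Finally, for convolutions of an analytic holonomic kernel with a scalar function of each state component, the kernels and functions for which forward completeness always implies BRS are determined exactly. For all the others, a time-invariant counterexample with four states is constructed.
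\end{abstract}

\section{Introduction}

\subsection{Reachability Sets under Mixed Delays}

A system is forward complete (FC) if none of its solutions escapes in finite time. It has bounded reachability sets (BRS) if, in addition, bounded sets of initial conditions and inputs produce solutions that are uniformly bounded on compact time intervals. BRS is an ingredient of the characterizations of uniform asymptotic stability and of input-to-state stability \cite{KPCW,MW}, and it admits Lyapunov characterizations under regularity assumptions on the flow \cite{BM}. FC is usually easier to verify, since it concerns one solution at a time. The two properties coincide for locally Lipschitz ordinary differential equations \cite{LSW}, but not for time-delay systems with continuous initial conditions \cite{MH}.

The systems studied here have the form
\begin{align}
  \label{eq:intro}
  \dot x(t)=f\big(t,x(t),x(t-\tau_1),\ldots,x(t-\tau_\ell),x_t,u(t)\big),
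\end{align}
where $u$ is an input and the history $x_t$ carries the distributed delays. Two earlier results restore the equivalence of FC and BRS by admitting initial conditions in $\R^n\times L^\infty$. Brivadis, Chaillet, Mironchenko and Wirth \cite{BCMW} did so for time-invariant systems with inputs and only discrete delays, and left distributed delays as an open question. Haimovich and Mancilla-Aguilar \cite[Theorem~III.11 and Corollary~III.12]{HM} did so for time-varying systems with mixed delays and no inputs, under two weak-* continuity conditions. They verified these conditions for systems that are \emph{affine} in the discrete delays and whose distributed delays are \emph{linear} integrals. They also asked how far the conditions can be weakened, and proposed the extension to inputs.

This paper makes three contributions. All concern constant discrete delays and locally Lipschitz dynamics.

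First, the sufficient condition of \cite{HM} is replaced by a necessary and sufficient one. The condition on the discrete delays is removed, the one on the distributed delays is weakened so as to admit nonlinear integrands, and inputs are allowed. In this setting, BRS holds if and only if the system is forward complete for measure-valued data (Theorem~\ref{thm:main}). The theorem of \cite{HM} is a special case (Corollary~\ref{cor:HM}).

Second, \emph{ordinary} FC is shown to imply BRS, with arbitrary nonlinear dependence on the discrete delays and inputs, when the integrands have finite rank and satisfy a condition on their extrema (Theorem~\ref{thm:rank}). The latter condition always holds for linear integrands. This contains the equivalence proved in \cite{BCMW}.

Third, consider distributed delays $\int_{-\md}^0K(s)\psi(x_j(t+s))\,ds$, where $K\not\equiv0$ is analytic and solves a linear differential equation with polynomial coefficients, and $\psi$ is locally Lipschitz and nonconstant. Theorem~\ref{thm:class} lists exactly the pairs $(K,\psi)$ for which FC implies BRS whatever the rest of the dynamics. For $\psi(\eta)=\eta$, this happens if and only if $K$ is an exponential polynomial. In particular, FC on $\R^n\times L^\infty$ does not imply BRS for mixed delays in general.

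Several ideas are borrowed. Deriving BRS from compactness and continuous dependence is the scheme of \cite{HM}. Restarting shortly before an escape time, so that the discrete delays act as independent inputs, comes from \cite{MH,BCMW}. Measure-valued data are the relaxed controls of Young and Warga \cite{Warga}, and the marginal constraint imposed below is that of the weakly relaxed delayed controls studied in \cite{RV}. Turning integrals into additional states is the linear chain trick \cite{Mac}. Theorem~\ref{thm:rank} relies on the relaxation theorem of Ingalls, Sontag and Wang \cite{ISW}, and the counterexamples use the chattering mechanism of \cite[Section~4]{ISW} as a building block.

Section~\ref{sec:system} defines the systems and their relaxed solutions. Section~\ref{sec:brs} contains the three theorems and a discussion of their scope, and Section~\ref{sec:concl} concludes. The counterexamples are verified in the appendix.

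\subsection{Notation}

The infinity norm on $\R^n$ is $|\cdot|$, and $B_R^n$ is the closed ball of radius $R$ centered at the origin. The delays are $0=\tau_0<\tau_1<\cdots<\tau_\ell=\md$, with $\ell\ge1$, and $\Delta:=\min_i(\tau_i-\tau_{i-1})$. The space $L^\infty:=L^\infty([-\md,0],\R^n)$ has norm $\|\cdot\|$. For a function $\xx$, write $\xx_t(s):=\xx(t+s)$ for $s\in[-\md,0]$, and $\xx(t-\tau_{0:\ell}):=(\xx(t-\tau_0),\ldots,\xx(t-\tau_\ell))$. The concatenation $\phi\conc{t_0}x$ equals $\phi(t-t_0)$ for $t\in[t_0-\md,t_0)$ and $x(t)$ for $t\ge t_0$. The integral of $H$ with respect to a measure $\lambda$ is $\av{\lambda}{H}$.

A function is Carath\'eodory if it is measurable in time and continuous in the remaining variables. A Carath\'eodory function $g(t,\zeta,u)$ is called \emph{regular} if for every $R$ there is $L$ such that
\[
|g(t,\zeta,u)|\le L,\qquad |g(t,\zeta,u)-g(t,\zeta',u)|\le L|\zeta-\zeta'|
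\]
for almost all $t$ with $|t|\le R$ and all $|\zeta|,|\zeta'|,|u|\le R$. The argument $u$ may be absent. An \emph{exponential polynomial} is a finite linear combination of functions $s^je^{\lambda s}$ with complex $\lambda$. Equivalently, it is a smooth function whose derivatives span a finite-dimensional space.

\section{System, Relaxation, Existence and Uniqueness}
\label{sec:system}

This section recalls the facts needed about Young measures, specifies the class of systems, and defines solutions for measure-valued data.

\subsection{Young Measures}

Let $I$ be a finite union of bounded intervals and $B$ a closed ball in a finite-dimensional space. The set $\Y(I,B)$ consists of the measurable maps $\nu$ from $I$ to the probability measures on $B$, identified when equal almost everywhere. Convergence $\nu^k\to\nu$ means that
\begin{align}
  \label{eq:young}
  \int_I\av{\nu^k(s)}{H(s,\cdot)}\,ds\to\int_I\av{\nu(s)}{H(s,\cdot)}\,ds
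\end{align}
for every $H\in L^1(I,C(B))$, that is, for every integrably bounded Carath\'eodory function $H$. A measurable function $I\to B$ is identified with the corresponding family of Dirac measures. For functions, convergence almost everywhere implies \eqref{eq:young}. Set $\Y_R:=\Y([-\md,0],B_R^n)$ and $\Y:=\bigcup_R\Y_R\supset L^\infty$.

The following facts are classical. See \cite[Chapter~IV]{Warga} for the first and \cite[Chapter~8]{AF} for the others.
\begin{lem}
\label{lem:facts}
\begin{enumerate}[a)]
\item $\Y(I,B)$ is compact and metrizable, and the measurable functions $I\to B$ are dense in it.
\item (Filippov) If $H$ is Carath\'eodory, $z$ is measurable and $z(s)\in H(s,B)$ a.e., then $z(s)=H(s,\phi(s))$ a.e.\ for some measurable $\phi:I\to B$.
\item (Lyapunov) If $z\in L^1(I,\R^p)$, the integrals of $z$ over the measurable subsets of $I$ form a convex set.
\end{enumerate}
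\end{lem}

\subsection{Time-delay Systems with Inputs}

The precise form of \eqref{eq:intro} is
\begin{align}
  \label{eq:sys}
  \dot x(t)=f(t,\xx(t-\tau_{0:\ell}),\xx_t,u(t)),\qquad \xx=\phi\conc{t_0}x,\qquad x(t_0)=\xi,
\end{align}
where $t_0\ge0$, $(\xi,\phi)\in\R^n\times L^\infty$, and $u$ is measurable and locally essentially bounded with values in $\R^m$, $m\ge0$. Solutions are locally absolutely continuous and satisfy the equation almost everywhere.

\begin{as}
\label{as:f}
The function $f:\R_{\ge0}\times\R^{(\ell+1)n}\times\Y\times\R^m\to\R^n$ is measurable in its first argument. For all $R,T>0$ there is $L=L(R,T)$ such that, for almost every $t\in[0,T]$:
\begin{enumerate}[i)]
\item $f(t,\cdot)$ is continuous and bounded by $L$ on $B_R^{(\ell+1)n}\times\Y_R\times B_R^m$;
\item for all $\zeta,\zeta'\in B_R^{(\ell+1)n}$, $u\in B_R^m$ and $\phi,\phi'\in L^\infty$ of norm at most $R$,
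\[
|f(t,\zeta,\phi,u)-f(t,\zeta',\phi',u)|\le L\max\{|\zeta-\zeta'|,\|\phi-\phi'\|\}.
\]
\end{enumerate}
\end{as}
By density, the values of $f$ on $L^\infty$ determine those on $\Y$ for almost every $t$. The assumption is therefore a property of \eqref{eq:sys} itself. Its main instance is
\begin{align}
  \label{eq:class}
  f(t,\zeta,\nu,u)=g(t,\zeta,\Nn(t,\nu),u),\qquad
  \Nn(t,\nu)=\int_{-\md}^0\av{\nu(s)}{G(t,s,\cdot)}\,ds\in\R^p,
\end{align}
for which $\Nn(t,\phi)=\int_{-\md}^0G(t,s,\phi(s))\,ds$ when $\phi\in L^\infty$. Whenever \eqref{eq:class} is invoked, the following is understood:
\begin{itemize}
\item $g$ is regular, the Lipschitz bound being with respect to $(\zeta,\Nn)$;
\item $G$ is measurable in $(t,s)$, and $G(t,\cdot,\cdot)$ is Carath\'eodory for each $t$;
\item for all $R,T$ there is an integrable $M$ such that, for each $t\le T$ and almost all $s$, $M(s)$ is both a bound and a Lipschitz constant for $G(t,s,\cdot)$ on $B_R^n$.
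\end{itemize}
Such an $f$ satisfies Assumption~\ref{as:f}. Indeed, $\Nn(t,\cdot)$ is continuous on $\Y_R$ by \eqref{eq:young}, and $\int M$ serves as its bound and Lipschitz constant. The map $\Nn(\cdot,\nu)$ is measurable by Fubini's theorem when $\nu$ is a simple function, and by density otherwise. The class \eqref{eq:class} includes all the systems of \cite[Proposition~II.6]{HM}.

\subsection{Relaxed Data and Their Solutions}

Let $A_R:=B_R^{\ell n+m}$, with points $(v,u)=(v_1,\ldots,v_\ell,u)$. The variable $v_i$ stands for the value read by the $i$-th discrete delay.

\begin{defin}
For $0\le t_0<T$ and $R>0$, the set $\D(t_0,T,R)$ of \emph{relaxed data} consists of the triples $d=(\xi,\nu,\mu)\in B_R^n\times\Y_R\times\Y([t_0,T],A_R)$ such that, for each $i$, the $v_i$-marginal of $\mu(t)$ is $\nu(t-t_0-\tau_i)$ for almost all $t\in[t_0,T]$ with $t<t_0+\tau_i$.
\end{defin}
The marginal constraints are preserved under \eqref{eq:young}, so $\D(t_0,T,R)$ is compact and metrizable. Given $d$ and a continuous function $x$, let $\xx:=\nu\conc{t_0}x$. Let $v^x(t)$ be obtained from $v$ by replacing $v_i$ with $x(t-\tau_i)$ whenever $t\ge t_0+\tau_i$. The \emph{relaxed solution} generated by $d$ is the solution of
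\begin{align}
  \label{eq:rel}
  \dot x(t)=F_d(t,x):=\int_{A_R}f\big(t,x(t),v^x(t),\xx_t,u\big)\,\mu(t)(dv,du),\qquad x(t_0)=\xi.
\end{align}
An \emph{ordinary} datum $(\xi,\phi,u)$ is regarded as a relaxed one by taking $\nu=\phi$ and $\mu=(v(\cdot),u(\cdot))$, where $v_i(t)=\phi(t-t_0-\tau_i)$ for $t<t_0+\tau_i$ and $v_i(t)=0$ afterwards. In that case \eqref{eq:rel} is \eqref{eq:sys}.

\begin{prop}
\label{prop:exist}
Under Assumption~\ref{as:f}, every $d\in\D(t_0,T,R)$ generates a unique maximal solution. This solution either exists on $[t_0,T]$, or is defined and unbounded on $[t_0,T^*)$ for some $T^*\le T$. In the second case it is said to escape at $T^*$.
\end{prop}
\begin{proof}
Let $x,z$ be continuous and bounded by $R'\ge R$, and let $L=L(R',T)$. The map $t\mapsto\xx_t$ is continuous into $\Y_{R'}$, because translation of test functions is continuous in $L^1(\R,C(B_{R'}^n))$. The integrand in \eqref{eq:rel} is thus Carath\'eodory in $(t,(v,u))$, apart from a null set of times, and $F_d(\cdot,x)$ is measurable. Take functions $\phi^k\to\nu$ in $\Y_R$. Then $(\phi^k\conc{t_0}x)_t\to\xx_t$ for each $t$, and likewise for $z$. Passing to the limit in Assumption~\ref{as:f} gives
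\begin{align}
  \label{eq:Flip}
  |F_d(t,x)|\le L,\qquad |F_d(t,x)-F_d(t,z)|\le L\max_{[t_0,t]}|x-z|\qquad\text{for almost all }t.
\end{align}
By \eqref{eq:Flip}, the contraction principle yields a local solution and extends any solution past the right end of a compact interval ending before $T$. Gronwall's inequality gives uniqueness. A bounded solution on $[t_0,T^*)$ is Lipschitz, so it extends to $T^*$.
\end{proof}

Relaxed data are not claimed to be limits of ordinary data. It will be enough that they are so over short intervals.

\begin{lem}
\label{lem:restart}
Let Assumption~\ref{as:f} hold, let $x$ be generated by $d\in\D(t_0,T,R)$, let $t_1$ belong to its domain, and let $t_1<t_2\le\min\{T,t_1+\Delta\}$. There exist $R'$ and $d'=(x(t_1),\xx_{t_1},\mu')\in\D(t_1,t_2,R')$ such that:
\begin{enumerate}[a)]
\item $d'$ generates the restriction of $x$ to the part of $[t_1,t_2]$ where $x$ is defined;
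\item $d'$ is the limit in $\D(t_1,t_2,R')$ of ordinary data $(x(t_1),\phi^k,u^k)$, with $\phi^k$ and $u^k$ continuous and $\phi^k(0)=x(t_1)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $R'\ge R$ bound $x$ on $[t_0,t_1]$. For $t\in[t_1,t_2)$, let $\mu'(t)$ be the image of $\mu(t)$ under $(v,u)\mapsto(v^x(t),u)$. Since $t-\tau_i<t_1$ for $i\ge1$, this measure is supported in $A_{R'}$. Its $v_i$-marginal is $\xx(t-\tau_i)$, and $F_{d'}(t,x)=F_d(t,x)$. This proves a).

Choose functions $(v^k,u^k)\to\mu'$ by Lemma~\ref{lem:facts}a). The intervals $[-\tau_i,t_2-t_1-\tau_i)$, $i=1,\ldots,\ell$, are disjoint subsets of $[-\md,0)$. On them, define $\phi^k(t-t_1-\tau_i):=v_i^k(t)$. On the rest of $[-\md,0]$, let $\phi^k$ be any $B_{R'}^n$-valued functions that converge to the restriction of $\xx_{t_1}$. The resulting ordinary data converge to $d'$. Each $\phi^k$ is an almost everywhere limit of continuous $B_{R'}^n$-valued functions with value $x(t_1)$ at $0$, and each $u^k$ is an almost everywhere limit of continuous $B_{R'}^m$-valued functions. A diagonal choice gives b).
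\end{proof}

\section{Forward Completeness and Bounded Reachability Sets}
\label{sec:brs}

This section first characterizes BRS by means of relaxed solutions, and then examines when ordinary solutions are enough.

\begin{defin}
System \eqref{eq:sys} is \emph{FC} if its solutions exist on $[t_0,\infty)$ for all $t_0\ge0$, all $(\xi,\phi)\in\R^n\times L^\infty$ and all inputs. It has \emph{BRS} if it is FC and, for all $0\le t_0<T$ and $R>0$,
\begin{align}
  \label{eq:brs}
  \sup\big\{|x(t;t_0,\xi,\phi,u)|:\ t\in[t_0,T],\ |\xi|\le R,\ \|\phi\|\le R,\ |u|\le R\text{ a.e.}\big\}<\infty.
\end{align}
It has \emph{BRS for continuous data} if these requirements hold for continuous $\phi$ and $u$ with $\xi=\phi(0)$. It is \emph{relaxed FC} if no relaxed solution escapes, for any $t_0$, $T$ and $R$.
\end{defin}

\subsection{Convergence of Relaxed Solutions}

\begin{prop}
\label{prop:conv}
Let Assumption~\ref{as:f} hold and let $d^k\to d$ in $\D(t_0,T,R)$. If the solution $x$ generated by $d$ exists on $[t_0,T]$, then so do the solutions $x^k$ generated by $d^k$ for large $k$, and $x^k\to x$ uniformly.
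\end{prop}
\begin{proof}
Write $d^k=(\xi^k,\nu^k,\mu^k)$, and set $R':=1+\max\{R,\max|x|\}$ and $L:=L(R',T)$. Let $H(t,v,u)$ be the integrand in \eqref{eq:rel}. Let $H^k$ be the same function with $(\nu^k\conc{t_0}x)_t$ in place of $\xx_t$. Then
\[
F_{d^k}(t,x)-F_d(t,x)=\av{\mu^k(t)}{H^k(t,\cdot)-H(t,\cdot)}+\av{\mu^k(t)-\mu(t)}{H(t,\cdot)}.
\]
For almost every $t$, the function $f(t,\cdot)$ is uniformly continuous on the compact set $B_{R'}^{(\ell+1)n}\times\Y_{R'}\times B_{R'}^m$, so that $\max_{A_R}|H^k(t,\cdot)-H(t,\cdot)|\to0$. By dominated convergence, the first term tends to zero in $L^1$. The integral of the second term over $[t_0,t]$ tends to zero for each $t$ by \eqref{eq:young}. It does so uniformly, because these integrals are $2L$-Lipschitz in $t$. Hence
\[
\varepsilon_k:=|\xi^k-\xi|+\max_{t\in[t_0,T]}\Big|\int_{t_0}^t\big[F_{d^k}(s,x)-F_d(s,x)\big]ds\Big|\to0.
\]
As long as $|x^k-x|\le1$, inequality \eqref{eq:Flip} and Gronwall's inequality give $|x^k(t)-x(t)|\le\varepsilon_ke^{L(T-t_0)}$. For large $k$ this bound is less than $1$, so it holds on the whole domain of $x^k$. By Proposition~\ref{prop:exist}, that domain is $[t_0,T]$.
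\end{proof}

\subsection{A Characterization of Bounded Reachability Sets}

The first main result is the following.

\begin{thm}
\label{thm:main}
Let $f$ satisfy Assumption~\ref{as:f}.
\begin{enumerate}[a)]
\item Fix $0\le t_0<T$ and $R>0$. If the solutions generated by all $d\in\D(t_0,T,R)$ exist on $[t_0,T]$, then they are uniformly bounded there. In particular, \eqref{eq:brs} holds.
\item For system \eqref{eq:sys}, relaxed FC, BRS, and BRS for continuous data are equivalent.
\end{enumerate}
\end{thm}
\begin{proof}
a) By Proposition~\ref{prop:conv}, the map $d\mapsto\max_{[t_0,T]}|x|$ is continuous on the compact set $\D(t_0,T,R)$.

b) Relaxed FC implies BRS by a), and BRS implies BRS for continuous data. Assume the last property, and suppose that a relaxed solution $x$ escapes at $T^*$. Apply Lemma~\ref{lem:restart} with $t_2=T^*$ and $t_1$ close to $T^*$. The continuous data that it provides are bounded by $R'$, so their solutions are bounded on $[t_1,T^*]$ by a common constant $M$. Proposition~\ref{prop:conv}, applied on each $[t_1,T']$ with $T'<T^*$, gives $|x|\le M$ on $[t_1,T^*)$. This contradicts the escape.
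\end{proof}

To compare with \cite{HM}, recall its Assumption~III.7. There $m=0$, and $f$ is defined on histories in $L^\infty$ and obeys the bounds of Assumption~\ref{as:f}. The right-hand side of \eqref{eq:sys} is measurable in $t$ for every initial time, every $\phi$ and every continuous $x$. In addition:
\begin{enumerate}[(H1)]
\item $\phi\mapsto f(t,\zeta,\phi)$ is weak-* continuous on bounded sets, uniformly for bounded $(t,\zeta)$ with $t$ outside a null set;
\item if $\phi^k\to\phi^0$ weakly-*, $x$ is continuous and $\xx^k=\phi^k\conc{t_1}x$, then, uniformly in $t_2\in[t_1,t_1+\md]$,
\[
\int_{t_1}^{t_2}f(s,\xx^k(s-\tau_{0:\ell}),\xx^0_s)\,ds\to\int_{t_1}^{t_2}f(s,\xx^0(s-\tau_{0:\ell}),\xx^0_s)\,ds.
\]
\end{enumerate}

\begin{cor}
\label{cor:HM}
Under these hypotheses, $f$ extends to a function satisfying Assumption~\ref{as:f}, and every solution generated by $\D(t_0,T,R)$ is an ordinary solution with $|\xi|,\|\phi\|\le R$. Hence Theorem~\ref{thm:main} contains Theorem~III.11 and Corollary~III.12 of \cite{HM}.
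\end{cor}
\begin{proof}
Let $\bar\nu(s)$ be the mean of $\nu(s)$, and set $f(t,\zeta,\nu):=f(t,\zeta,\bar\nu)$. Convergence in $\Y_R$ implies weak-* convergence of the means, so the required continuity follows from (H1) and the Lipschitz bound. To check measurability of $f(\cdot,\zeta,\phi)$, divide time into intervals $[t_j,t_j+\rho)$ with $\rho<\Delta$. Let $\phi_\rho$ equal $\zeta_i$ on $[-\tau_i,\rho-\tau_i)$, $i\ge1$, and $\phi$ elsewhere, and take $x\equiv\zeta_0$. The function equal to $f(t,\zeta,(\phi_\rho\conc{t_j}x)_t)$ on the $j$-th interval is measurable by hypothesis. As $\rho\to0$, these histories remain bounded and tend to $\phi$ in $L^1$. By (H1), $f(\cdot,\zeta,\phi)$ is an almost everywhere limit of measurable functions.

Now let $x$ be generated by $(\xi,\nu,\mu)$, and put $\xx^0:=\bar\nu\conc{t_0}x$. Take an interval $[t_1,t_2]$ of length at most $\Delta$ in the domain of $x$, and take $d'$ and $\phi^k$ from Lemma~\ref{lem:restart}. Then $\phi^k\to\xx^0_{t_1}$ weakly-*. By \eqref{eq:young}, the left-hand side in (H2) tends to $\int_{t_1}^{t_2}F_{d'}(s,x)\,ds=x(t_2)-x(t_1)$. Thus (H2) says that $x$ solves \eqref{eq:sys} with initial condition $(\xi,\bar\nu)$.
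\end{proof}

The explicit class of \cite[Proposition~III.8]{HM} corresponds to $\Phi(r,\eta)=\eta$ and $m=0$ in the next corollary.

\begin{cor}
\label{cor:convex}
Let $\Phi(r,\eta)$ be regular, with $\Phi(r,B_R^n)$ convex for all $r$ and $R$. This holds, for instance, if the $j$-th component of $\Phi$ depends only on $(r,\eta_j)$. Consider a system \eqref{eq:class} with $G(t,s,\eta)=K(t,s)\Phi(t+s,\eta)$ and
\[
g(t,\zeta,y,u)=g_0(t,\zeta_0,y)+G_0(t,\zeta_0,y)u+\sum_{i=1}^\ell G_i(t,\zeta_0,y)\Phi(t-\tau_i,\zeta_i).
\]
This system is FC if and only if it has BRS.
\end{cor}
\begin{proof}
Given $(\xi,\nu,\mu)$, convexity and Lemma~\ref{lem:facts}b) provide $\phi\in L^\infty$ with $\Phi(t_0+s,\phi(s))=\av{\nu(s)}{\Phi(t_0+s,\cdot)}$ almost everywhere. Let $u(t)$ be the mean of the $u$-marginal of $\mu(t)$. Then \eqref{eq:rel} coincides with \eqref{eq:sys} for $(\xi,\phi,u)$. Hence FC implies relaxed FC.
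\end{proof}

\subsection{Distributed Delays of Finite Rank}

In both corollaries, every relaxed solution is an ordinary one. This need not be true when discrete delays or inputs enter nonlinearly. An escaping ordinary solution can nevertheless be built from an escaping relaxed one if the distributed delay is described by finitely many moving integrals.

The integrand in \eqref{eq:class} is said to have \emph{finite rank} if $G(t,s,\eta)=\Psi_i(t+s,\eta)$ for $s\in[-\tau_i,-\tau_{i-1})$, with regular functions $\Psi_i:[-\md,\infty)\times\R^n\to\R^p$. For an ordinary trajectory,
\begin{align}
  \label{eq:rank}
  \Nn(t,\xx_t)=\sum_{i=1}^\ell\int_{t-\tau_i}^{t-\tau_{i-1}}\Psi_i(r,\xx(r))\,dr.
\end{align}
Suppose that an integrand is, on each of finitely many subintervals, a finite sum of terms $C(t)\Psi(t+s,\eta)$ with $C$ measurable and locally bounded and $\Psi$ regular. It is brought to the form \eqref{eq:rank} by adding the endpoints to the list of delays, giving each term its own components of $\Nn$, and moving the factors $C(t)$ into $g$.

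\begin{as}
\label{as:open}
For every $t>0$ and $c\in\R^p$ the following holds. If $c^\top G(t,s,\cdot)$ attains its infimum over $\R^n$ for almost all $s\in[-\md,0]$, then $c^\top G(t,s,\cdot)$ is constant for almost all $s\in[-\md,0]$.
\end{as}

The next lemma is \cite[Theorem~1]{ISW} for the set-valued map $\Theta(t,X,A)$, combined with Lemma~\ref{lem:facts}b).
\begin{lem}[Ingalls, Sontag and Wang]
\label{lem:ISW}
Let $A$ be a closed ball in a finite-dimensional space, and let $\Theta:[t_1,T)\times\R^N\times A\to\R^N$ be regular, with its last argument as the input. Let $\bar X$ be locally absolutely continuous on $[t_1,T)$, with derivative in the convex hull of $\Theta(t,\bar X(t),A)$ for almost all $t$. For every continuous $\rho:[t_1,T)\to(0,\infty)$ there are a measurable $\omega:[t_1,T)\to A$ and a solution $X$ of $\dot X=\Theta(t,X,\omega(t))$ such that $|X-\bar X|\le\rho$ on $[t_1,T)$.
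\end{lem}
The lemma does not preserve the initial value. In a delay system, the initial values of the integrals \eqref{eq:rank} are not free, since a history has to produce them. Assumption~\ref{as:open} is what makes this possible.

\begin{thm}
\label{thm:rank}
Consider a system \eqref{eq:class} whose integrand has finite rank and satisfies Assumption~\ref{as:open}, with any regular $g$. The system is FC if and only if it has BRS.
\end{thm}
\begin{proof}
Let a relaxed solution $\bar x$, with initial time $t_0$ and concatenation $\bar\xx=\nu\conc{t_0}\bar x$, escape at time $T$. By Theorem~\ref{thm:main}, it suffices to construct an ordinary solution that escapes.

For $r\in J:=[T-\md,T)$, put
\[
\Psi(r,\eta):=G(T,r-T,\eta),\qquad\bar\Psi(r):=\av{\bar\xx(r)}{\Psi(r,\cdot)}.
\]
Thus $\Psi=\Psi_i$ on $[T-\tau_i,T-\tau_{i-1})$. The vectors $c$ for which $c^\top\Psi(r,\cdot)$ is constant for almost all $r\in J$ form a subspace of $\R^p$. Let $S$ be its orthogonal complement. Then
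\begin{align}
  \label{eq:inS}
  \Psi(r,\eta)-\bar\Psi(r)\in S\qquad\text{for almost all }r\in J\text{ and all }\eta\in\R^n.
\end{align}
For $0<\delta<\min\{\Delta,T-t_0\}$, define
\[
P_\delta:=\bigcup_{i=1}^\ell[T-\tau_i,\,T-\delta-\tau_{i-1}),\qquad
C_\delta:=\Big\{\int_{P_\delta}\big[\Psi(r,\varphi(r))-\bar\Psi(r)\big]dr:\ \varphi\in L^\infty(P_\delta,\R^n)\Big\}.
\]
The set $P_\delta$ is the part of the history at time $T-\delta$ that no discrete delay reads before time $T$. The measures $\bar\xx(r)$, $r\in P_\delta$, are supported in a common ball, so $C_\delta$ is well defined. It is contained in $S$ by \eqref{eq:inS}.

\begin{claim}
\label{clm:open}
There exist $\delta$ and $\varepsilon>0$ such that $C_\delta\supset S\cap B_\varepsilon^p$.
\end{claim}
\textit{Proof of Claim~\ref{clm:open}:} Two functions $\varphi$ can be spliced along any measurable set, so $C_\delta$ is convex by Lemma~\ref{lem:facts}c). If the claim fails, separation in $S$ gives, for each $\delta$, a unit vector $c_\delta\in S$ with $c_\delta^\top z\ge0$ for all $z\in C_\delta$. By Lemma~\ref{lem:facts}a), this inequality remains true when $\varphi$ is replaced by a Young measure supported in a ball. Use the one equal to the point $\eta$ on a measurable set $Q\subset P_\delta$ and to $\bar\xx$ elsewhere. This gives $\int_Qc_\delta^\top[\Psi(r,\eta)-\bar\Psi(r)]\,dr\ge0$. Since $Q$ is arbitrary, taking first rational $\eta$ and then using continuity shows that
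\[
c_\delta^\top\Psi(r,\eta)\ge c_\delta^\top\bar\Psi(r)\qquad\text{for almost all }r\in P_\delta\text{ and all }\eta.
\]
Let $\delta\downarrow0$ along a sequence for which $c_\delta$ converges to a unit vector $c\in S$. The sets $P_\delta$ increase to $J$. Hence, for almost all $r\in J$, the function $c^\top\Psi(r,\cdot)$ is nowhere smaller than its average with respect to $\bar\xx(r)$, and therefore attains its infimum. Assumption~\ref{as:open} then gives $c\perp S$. This contradiction proves the claim.

Fix these $\delta$ and $\varepsilon$, and let $t_1:=T-\delta$ and $\bar z:=\int_{P_\delta}\bar\Psi(r)\,dr$. For $t\in[t_1,T)$, the $i$-th interval in \eqref{eq:rank} splits as
\begin{align}
  \label{eq:split}
  [t-\tau_i,T-\tau_i)\ \cup\ [T-\tau_i,t_1-\tau_{i-1})\ \cup\ [t_1-\tau_{i-1},t-\tau_{i-1}).
\end{align}
Accordingly, $\Nn(t,\bar\xx_t)=\bar\beta(t)+\bar z+\bar\alpha(t)$, where
\begin{align*}
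\bar\alpha(t)&:=\sum_{i=1}^\ell\int_{t_1}^t\av{\bar\xx(s-\tau_{i-1})}{\Psi_i(s-\tau_{i-1},\cdot)}\,ds,\\
\bar\beta(t)&:=\sum_{i=1}^\ell\int_t^T\av{\bar\xx(s-\tau_i)}{\Psi_i(s-\tau_i,\cdot)}\,ds.
\end{align*}
Take $R'$ and $\mu'$ from Lemma~\ref{lem:restart} with $t_2=T$. Consider the following system without delays, where $(v,u)\in A_{R'}$ is the input and $v_0$ stands for $x$:
\begin{align}
  \label{eq:ode}
  \begin{split}
  \dot x&=g(t,x,v,\beta+\bar z+\alpha,u),\\
  \dot\alpha&=\sum_{i=1}^\ell\Psi_i(t-\tau_{i-1},v_{i-1}),\qquad
  \dot\beta=-\sum_{i=1}^\ell\Psi_i(t-\tau_i,v_i).
  \end{split}
\end{align}
Its right-hand side is regular, and the derivative of $(\bar x,\bar\alpha,\bar\beta)$ is the average of that right-hand side with respect to $\mu'(t)$. Lemma~\ref{lem:ISW} yields measurable $(v(\cdot),u(\cdot))$ and a solution of \eqref{eq:ode} on $[t_1,T)$ such that
\begin{align}
  \label{eq:tube}
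  |(x,\alpha,\beta)(t)-(\bar x,\bar\alpha,\bar\beta)(t)|\le\varepsilon(T-t)/\delta.
\end{align}
In particular, $x$ is unbounded and $\beta(t)\to0$ as $t\to T$.

It remains to realize $x$ as a solution of the delay system. For $t\in[t_1,T)$ we have $t-\tau_{i-1}\in[T-\tau_i,T-\tau_{i-1})$, so the derivative of $\alpha-\bar\alpha$ lies in $S$ by \eqref{eq:inS}. Since $\alpha-\bar\alpha$ tends to zero at $T$ and $\bar\alpha(t_1)=0$, it follows that $\alpha(t_1)\in S$. Also $|\alpha(t_1)|\le\varepsilon$ by \eqref{eq:tube}. Claim~\ref{clm:open} thus provides $\varphi\in L^\infty(P_\delta,\R^n)$ with
\[
\int_{P_\delta}\Psi(r,\varphi(r))\,dr=\bar z+\alpha(t_1).
\]
The set $P_\delta$ and the intervals $[t_1-\tau_i,T-\tau_i)$, $i\ge1$, partition $[t_1-\md,t_1)$. Define $\xx:=\varphi$ on $P_\delta$, $\xx(r):=v_i(r+\tau_i)$ on $[t_1-\tau_i,T-\tau_i)$, and $\xx:=x$ on $[t_1,T)$. The discrete delays of $\xx$ at time $t$ are the $v_i(t)$. After summation over $i$, the three parts of \eqref{eq:split} contribute $\beta(t)$, $\bar z+\alpha(t_1)$ and $\alpha(t)-\alpha(t_1)$ to $\Nn(t,\xx_t)$. Hence $\Nn(t,\xx_t)=\beta(t)+\bar z+\alpha(t)$. Therefore $x$ solves \eqref{eq:sys} from time $t_1$, with the essentially bounded history $\xx_{t_1}$ and the bounded input $u$, and it escapes at $T$.
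\end{proof}

\begin{cor}
\label{cor:linear}
Let $g$ be regular and let the entries of the matrix $K$ be piecewise exponential polynomials, with finitely many pieces. The system
\[
\dot x(t)=g\Big(t,\xx(t-\tau_{0:\ell}),\int_{-\md}^0K(s)\xx(t+s)\,ds,u(t)\Big)
\]
is FC if and only if it has BRS.
\end{cor}
\begin{proof}
On each piece, $K(r-t)$ is a finite sum of products of a continuous function of $t$ and a continuous function of $r$. The system can therefore be written with \eqref{eq:rank} and with each $\Psi_i$ linear in $\eta$. A linear function that attains its infimum is constant, so Assumption~\ref{as:open} holds.
\end{proof}

\subsection{An Exact Criterion for Convolution Terms}

A kernel $K:[-\md,0]\to\R$ is called \emph{analytic and holonomic} if it is holomorphic on a neighborhood of $[-\md,0]$ and solves a nontrivial homogeneous linear differential equation with polynomial coefficients. Exponential polynomials, Gaussians, and rational functions without poles on $[-\md,0]$ are examples. Given such a $K$ and a function $\psi:\R\to\R$, consider the systems
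\begin{align}
  \label{eq:conv}
  \dot x(t)=g(t,\xx(t-\tau_{0:\ell}),y(t),u(t)),\qquad y(t)=\int_{-\md}^0K(s)\,\psi(\xx(t+s))\,ds\in\R^n,
\end{align}
where $\psi$ acts on each component. Let $V$ be the real linear span of $K,K',K'',\ldots$

\begin{thm}
\label{thm:class}
Let $K\not\equiv0$ be analytic and holonomic, and let $\psi$ be locally Lipschitz and nonconstant. The following are equivalent.
\begin{enumerate}[a)]
\item Every FC system \eqref{eq:conv} has BRS, for all dimensions, all discrete delays in $(0,\md]$ and all regular $g$.
\item $K$ is an exponential polynomial, and either
\begin{itemize}
\item $\psi$ attains neither its infimum nor its supremum, or
\item $\psi$ attains exactly one of them, and every nonzero element of $V$ changes sign on $[-\md,0]$.
\end{itemize}
\end{enumerate}
If b) fails, there is an FC system \eqref{eq:conv} without BRS that has $n=4$, $\ell=1$, no input, and a time-invariant $g$ of class $C^\infty$.
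\end{thm}
\begin{proof}
A nonzero element of $V$ has finitely many zeros in $[-\md,0]$. The alternative on $\psi$ in b) is therefore equivalent to the following statement:
\begin{align}
  \label{eq:star}
  \text{no nonzero $\kappa\in V$ is such that $\kappa(s)\psi(\cdot)$ attains its infimum for almost all $s\in[-\md,0]$.}
\end{align}
Assume b). Then $V$ is a finite-dimensional, translation-invariant space of functions on $\R$. If $\kappa_1,\ldots,\kappa_N$ is a basis, then $K(r-t)=\sum_l\gamma_l(t)\kappa_l(r)$ with continuous $\gamma_l$. So \eqref{eq:conv} can be written with \eqref{eq:rank}, where every $\Psi_i$ has the components $\kappa_l(r)\psi(\eta_j)$. For fixed $t$ and $c$, we have $c^\top G(t,s,\eta)=\sum_j\tilde\kappa_j(s)\psi(\eta_j)$ with $\tilde\kappa_j\in V$. This sum attains its infimum only if each term does. If that happens for almost all $s$, then all $\tilde\kappa_j$ vanish by \eqref{eq:star}. Thus Assumption~\ref{as:open} holds, and Theorem~\ref{thm:rank} gives a).

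When b) fails, the required system is constructed in Appendix~\ref{app:counter}.
\end{proof}

\subsection{Discussion}

Theorem~\ref{thm:class} separates models that look alike. With the uniform kernel, FC always implies BRS if $\psi$ is the identity or $\tanh$, but not if $\psi$ is the standard saturation. With $\psi(\eta)=\eta^2$ and $K(s)=\cos\omega s$, $\omega>0$, the implication holds for all $g$ exactly when $\omega\md>\pi$. With $\psi(\eta)=\eta$ and $K(s)=e^{-s^2}$ it fails. The last case satisfies (H1), so (H2) cannot simply be deleted from the theorem of \cite{HM}.

Two other natural extensions of that theorem fail even without discrete delays. The proof is in Appendix~\ref{app:ex}.
\begin{prop}
\label{prop:ex}
Each of the following classes contains a time-invariant system \eqref{eq:class}, independent of the discrete delays, that is FC and does not have BRS:
\begin{enumerate}[a)]
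\item systems without inputs, with polynomial $g$ and with $G$ a polynomial of degree two in $\eta$ alone;
\item systems with a scalar input and with $G$ linear in $\eta$.
\end{enumerate}
\end{prop}
Thus, for arbitrary linear kernels, the equivalence of FC and BRS extends to affine inputs by Corollary~\ref{cor:convex}, but not to general inputs. The examples also show that relaxed FC cannot be replaced by FC in Theorem~\ref{thm:main}.

Theorem~\ref{thm:main}a) concerns a single initial time and a single radius. Theorem~\ref{thm:rank} uses FC for all initial times and for histories of all sizes, and no version of it with a fixed radius is asserted.

\section{Conclusions}
\label{sec:concl}

For systems with inputs and mixed delays that satisfy Assumption~\ref{as:f}, BRS was shown to be the same as forward completeness for relaxed data. Essentially bounded data suffice for the affine systems of Corollary~\ref{cor:convex}, and for arbitrary regular dynamics with finite-rank integrands that satisfy Assumption~\ref{as:open}. For the convolution terms \eqref{eq:conv} with analytic holonomic kernels, the pairs $(K,\psi)$ for which such data always suffice were determined. The corresponding classification for general integrable kernels is not settled here.

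\appendices
\section{Some Technical Proofs}

\subsection{A Lemma on Holonomic Kernels}

The following theorem of Schwartz \cite{Schwartz} is used in the form given by Kahane \cite{Kahane}. A hat denotes the Laplace transform, $\hat q(z)=\int e^{-zt}q(t)\,dt$. Let $h:\R\to\mathbb C$ be continuous, and let $\gamma*h=0$ for some nonzero, compactly supported $\gamma\in L^1(\R)$. Let $h_+$ equal $h$ on $[0,\infty)$ and zero elsewhere. Then $q_0:=\gamma*h_+$ has compact support, and $h$ is a locally uniform limit of linear combinations of the functions $t^je^{\lambda t}$, where $\lambda$ is a pole of the Carleman transform $\Lambda:=\hat q_0/\hat\gamma$ of order greater than $j$.

\begin{lem}
\label{lem:holo}
Let $K$ be analytic and holonomic, and not an exponential polynomial. If $e\in L^\infty([-\md,0],\R)$ satisfies $\int_{-\md}^0\kappa(s)e(s)\,ds=0$ for all $\kappa\in V$, then $e=0$.
\end{lem}
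\begin{proof}
Suppose that $e\ne0$. By Taylor expansion, $\int_{-\md}^0K(s+z)e(s)\,ds=0$ for small complex $z$. Choose $\epsilon>0$ such that $K$ is holomorphic on the rectangle $(-\md-\epsilon,\epsilon)+i(-\epsilon,\epsilon)$, and such that the leading coefficient of its differential equation has no zero in the strip $0<\operatorname{Im}z<\epsilon$. The strip is simply connected, so $K$ continues holomorphically from the upper half of the rectangle to the whole strip. The integral identity then holds for all $z$ in the strip. Therefore $h(t):=K(t+i\epsilon/2)$ is smooth on $\R$ and satisfies $\gamma*h=0$, where $\gamma(t):=e(-t)$ on $[0,\md]$ and $\gamma:=0$ elsewhere.

The differential equation for $h$ can be ordered as $\sum_{j=0}^Np_j(\partial)(t^jh)=0$, with polynomials $p_j$ and $p_N\ne0$. The distribution
\begin{align}
  \label{eq:dist}
  \Omega:=\sum_{j=0}^Np_j(\partial)(t^jh_+)
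\end{align}
is then supported at $0$, so $\hat\Omega$ is a polynomial. Let $q_j:=\gamma^{*(j+1)}*(t^jh_+)$, where $\gamma^{*j}$ is the $j$-th convolution power. Multiplication by $t$ is a derivation with respect to convolution, and hence
\[
q_{j+1}=\gamma*(tq_j)-(j+1)(t\gamma)*q_j.
\]
By induction, $q_j$ has compact support and $\hat q_j=(-1)^j\hat\gamma^{\,j+1}\Lambda^{(j)}$. Convolve \eqref{eq:dist} with $\gamma^{*(N+1)}$, take transforms and divide by $\hat\gamma^{\,N+1}$. The result is
\[
\sum_{j=0}^N(-1)^jp_j(z)\Lambda^{(j)}(z)=\hat\Omega(z).
\]
At a pole of $\Lambda$ where $p_N$ does not vanish, the term $j=N$ would have a pole of strictly higher order than any other term, which is impossible. So $\Lambda$ has finitely many poles. By the theorem quoted above, $h$ is an exponential polynomial. By analytic continuation so is $K$, a contradiction.
\end{proof}

\subsection{The Counterexample for Theorem~\ref{thm:class}}
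\label{app:counter}

\textit{Construction.} If b) fails, one of the following cases occurs.
\begin{itemize}
\item Case 1: $K$ is not an exponential polynomial. Let $\Gamma$ be any nonempty level set of $\psi$, and let $\delta:=\md/2$.
\item Case 2: \eqref{eq:star} fails for some nonzero $\kappa\in V$. By continuity of $\kappa$, the function $\kappa(s)\psi(\cdot)$ then attains its infimum for every $s$. Choose $\delta\in(0,\md)$ such that $\kappa$ has no zero in $[-\delta,0)$. The minimizers of $\kappa(s)\psi(\cdot)$ form the same level set $\Gamma$ of $\psi$ for all $s\in[-\delta,0)$.
\end{itemize}
The set $\Gamma$ is nonempty, closed and different from $\R$. Take a point outside it, and let $\eta_0\in\Gamma$ be nearest to that point. For a suitable sign $\sigma\in\{-1,1\}$,
\begin{align}
  \label{eq:side}
  \psi(\eta_0+\sigma\eta)\ne\psi(\eta_0)\qquad\text{for all sufficiently small }\eta>0.
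\end{align}
In Case~1, let $\bar a\equiv\eta_0$ on $\R$. In Case~2, let $\bar a$ be a step function, equal to $\eta_0$ outside $[-\md,-\delta)$, such that $\bar a(s)$ minimizes $\kappa(s)\psi(\cdot)$ for each $s\in[-\md,0)$. For $\theta\in[-\delta,0]$, define
\begin{align*}
Y(\theta)&:=\int_{-\md}^0K(s)\psi(\bar a(\theta+s))\,ds\\
&\phantom{:}=\psi(\eta_0)\int_{-\md}^0K(s)\,ds+\int_{-\md}^{-\delta}K(r-\theta)\big[\psi(\bar a(r))-\psi(\eta_0)\big]dr.
\end{align*}
The last expression is analytic near $[-\delta,0]$, so $Y$ has a $C^\infty$ extension to $\R$. Let $\chi:\R\to[0,1]$ be $C^\infty$, with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$. From now on, a state component and its concatenation with the history share the same symbol. The system has state $(a,b,\theta,w)$ and equations
\begin{align}
  \label{eq:counter}
  \begin{aligned}
  \dot a&=-\sigma\big[b^2+(a(t-\md)-\eta_0)^2\big],\qquad&\dot b&=b(t-\md),\\
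  \dot w&=b(t-\md)^2\,w^2\,\chi\big(E\exp(w)\big),&\dot\theta&=1,
  \end{aligned}
\end{align}
where
\[
E:=(a-\eta_0)^2+(y_1-Y(\theta))^2+(1+\theta w)^2,\qquad y_1(t)=\int_{-\md}^0K(s)\psi(a(t+s))\,ds.
\]

\textit{Failure of BRS.} Start at $t_0=0$ from the point $(\eta_0,0,-\delta,1/\delta)$. Let the history of $a$ be $\bar a(s-\delta)$, let the history of $b$ give mass $1/2$ to each of $\pm1$ for all $s$, and let the other histories vanish. On $[0,\delta)$, the delayed value of $a$ is $\eta_0$, while that of $b$ has mean $0$ and mean square $1$. The relaxed solution is
\[
a=\eta_0,\qquad b=0,\qquad\theta=t-\delta,\qquad w=1/(\delta-t),
\]
because $y_1=Y(\theta)$ and $E=0$ along it. It escapes at $\delta$. By Theorem~\ref{thm:main}, BRS fails, even for continuous data.

\textit{Forward completeness.} Take any ordinary initial condition. The components $a,b,\theta$ do not depend on $w$, and they exist for all times by the method of steps. The component $w$ is nondecreasing. Suppose that $w(t)\to\infty$ as $t\uparrow T<\infty$. Then $\chi(E\exp(w))>0$ along some sequence $t_j\uparrow T$. With $\rho_j:=T-t_j$ and $\varepsilon_j:=\exp(-w(t_j)/2)$, this gives
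\begin{align}
  \label{eq:small}
  |a(t_j)-\eta_0|\le\varepsilon_j,\qquad|y_1(t_j)-Y(\theta(t_j))|\le\varepsilon_j,\qquad|1+\theta(t_j)w(t_j)|\le\varepsilon_j.
\end{align}
The third inequality implies $\theta(T)=0$, so $\theta(t_j)=-\rho_j$ and $\rho_jw(t_j)\to1$. Consequently, $\varepsilon_j=o(\rho_j^N)$ for every $N$. The first inequality implies $a(T)=\eta_0$, and hence
\begin{align}
  \label{eq:mono}
  \sigma(a(t)-\eta_0)=\int_t^T\big[b(s)^2+(a(s-\md)-\eta_0)^2\big]ds\in[0,\varepsilon_j]\qquad\text{for }t\in[t_j,T].
\end{align}

Let $e(r):=\psi(a(T+r))-\psi(\bar a(r))$. For large $j$, we have $\bar a=\eta_0$ on both $[-\md-\rho_j,-\md)$ and $[-\rho_j,0]$. By \eqref{eq:mono}, the local Lipschitz continuity of $\psi$ and the Cauchy--Schwarz inequality, the integral of $|e|$ over these two intervals is $O(\sqrt{\varepsilon_j})$. Now compare
\[
y_1(t_j)-Y(-\rho_j)=\int_{-\md-\rho_j}^{-\rho_j}K(r+\rho_j)e(r)\,dr
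\qquad\text{with}\qquad
D(\rho):=\int_{-\md}^0K(r+\rho)e(r)\,dr.
\]
The second inequality in \eqref{eq:small} gives $D(\rho_j)=O(\sqrt{\varepsilon_j})$, which is $o(\rho_j^N)$ for every $N$. Since $D$ is analytic near $0$, all its derivatives vanish there. In other words, $e$ is orthogonal to $V$ on $[-\md,0]$.

It follows that $e=0$ almost everywhere on $[-\md,0]$. In Case~1 this is Lemma~\ref{lem:holo}. In Case~2, the function $\kappa e$ is nonnegative by the choice of $\bar a$, its integral is zero, and $\kappa$ has finitely many zeros.

By continuity, $\psi(a(t))=\psi(\eta_0)$ for all $t<T$ close to $T$. By \eqref{eq:side} and \eqref{eq:mono}, then, $a\equiv\eta_0$ and $b\equiv0$ on some interval $[T',T]$. Thus $b(t-\md)=\dot b(t)=0$ almost everywhere on that interval, and $w$ is constant on $[T',T)$. This contradicts the escape, so \eqref{eq:counter} is FC.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:ex}}
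\label{app:ex}

a) Let $y_1(t)$, $y_2(t)$ and $y_3(t)$ be the integrals over $[t-\md,t]$ of $b$, $b^2$ and $a^2$, respectively. Consider
\[
\dot a=\big(y_1-b^2/2\big)^2+\big(y_2-b^3/3+b-\md\big)^2,\qquad\dot b=1,\qquad\dot w=w^2-y_3w^3.
\]
Start at $t_0=0$ from $(a,b,w)=(0,0,2/\md)$. Let the history of $b$ give mass $1/2$ to each of $\pm1$, and let the other histories vanish. Then $b=t$, $y_1=t^2/2$ and $y_2=t^3/3+\md-t$. Hence $a=y_3=0$, and $w$ escapes at $\md/2$. By Theorem~\ref{thm:main}, BRS fails.

For ordinary data, $a$ and $b$ exist for all times. Suppose that $w$ escapes at $T$. If $y_3(T)>0$, then $w\dot w<0$ for large $|w|$ and $t$ near $T$, which prevents the escape. So $y_3(T)=0$, and $a\equiv0$ on some interval $[T',T]$ with $t_0\le T'<T$. Both squares in $\dot a$ vanish there. Differentiating the expressions inside them gives $b(t-\md)=0$ and $b(t-\md)^2=1$ almost everywhere on $[T',T]$, a contradiction.

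b) Let $K(s)=e^{-s^2}$, $y_0(t)=\int_{-\md}^0a(t+s)\,ds$ and $y_1(t)=\int_{-\md}^0K(s)a(t+s)\,ds$. With $\chi$ as in Appendix~\ref{app:counter}, consider
\[
\dot a=-b^2-|y_0|,\qquad\dot b=u,\qquad\dot\theta=1,\qquad\dot w=u^2w^2\chi\big(E\exp(w)\big),
\]
where $E:=a^2+y_0^2+y_1^2+(1+\theta w)^2$. Take zero histories, the initial point $(a,b,\theta,w)=(0,0,-1,1)$ at $t_0=0$, and the relaxed input with mass $1/2$ at each of $\pm1$. Then $a=b=0$ and $w=1/(1-t)$, so BRS fails.

For ordinary data, $a,b,\theta$ exist for all times, since the equation for $a$ has linear growth in the history of $a$. Suppose that $w$ escapes at $T$, and define $t_j,\rho_j,\varepsilon_j$ as in Appendix~\ref{app:counter}. As there, $\varepsilon_j=o(\rho_j^N)$ for every $N$, and $|a|$, $|y_0|$, $|y_1|$ are at most $\varepsilon_j$ at $t_j$. Hence $a(T)=y_0(T)=0$ and
\[
a(t)=\int_t^T\big(b(s)^2+|y_0(s)|\big)\,ds\in[0,\varepsilon_j]\qquad\text{for }t\in[t_j,T].
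\]
Substituting $a(t-\md)=a(t)-\dot y_0(t)$ and integrating by parts gives
\[
\int_{t_j}^TK(t-t_j-\md)\,a(t-\md)\,dt=O(\varepsilon_j).
\]
Together with the bounds on $y_1(t_j)$ and on $a$, this shows that $D(\rho):=\int_{-\md}^0K(r+\rho)a(T+r)\,dr$ satisfies $D(\rho_j)=O(\varepsilon_j)$. All derivatives of $D$ therefore vanish at $0$, and Lemma~\ref{lem:holo} gives $a=0$ almost everywhere on $[T-\md,T]$. Then $b=0$, and hence $u=0$ almost everywhere, on some interval ending at $T$. So $w$ is constant there, a contradiction.\hfill$\square$

\end{document}
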